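# THE COST OF PROPER ESTIMATION OF COMPLIER DISTRIBUTIONS IN INSTRUMENTAL VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

With a binary instrument, the plug-in estimator of a complier outcome distribution is a signed measure. Lee, Bhattacharya, Qin and Small showed that its distribution function can be made proper at no first-order cost. We determine how far this conclusion extends to expected utilities. Let the outcome lie in $[0,1]^d$, let $\phi\le1/2$ be the proportion of compliers, and let $N=n\phi^2\to\infty$. Suppose that the never-taker density is bounded, the complier density is $\beta$-Hölder and bounded away from zero, and the utilities have smoothness $\alpha$. The plug-in estimates each expected utility at rate $N^{-1/2}$. Among estimators that are probability measures, the minimax error for a single utility has exact order $N^{-1/2}+K^{-(\alpha+\beta)/d}$, where $K=N$ if $\beta=0$ and $K=N\min(1/\phi,\log N)$ if $\beta>0$. We also find the exact minimax constant when $\phi\log N\to0$, for a scalar outcome, square-integrable utilities, and a Sobolev class of order $0<\beta<1/2$ with a mild Hölder side condition.

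*MSC 2020 subject classifications:* Primary 62G05, 62C20; secondary 62D20.

*Keywords and phrases:* Causal inference, expected utility, minimax lower bound, negative weights, stochastic exponential, weak instruments.

## 1. Introduction

An instrumental variable (IV) identifies the distributions of the potential outcomes among compliers (Imbens and Rubin, 1997; Abadie, 2002). Each is a normalized difference of two observable measures, so its sample analogue puts negative mass on some observations. Lee, Bhattacharya, Qin and Small (2016), henceforth LBQS, remove this defect for scalar outcomes with their maximum binomial likelihood (MBL) estimator. By their Theorem 3.2, the MBL and plug-in distribution functions differ by $o_P(n^{-1/2})$ in $L_2$ on the central part of the support.

LBQS motivate estimating a whole distribution by expected utility and welfare calculations. This suggests the following question. An analyst publishes one probability measure $\hat F$. Each reader has a utility $u$, chosen independently of the data and unknown to the analyst, and computes $\int u\,d\hat F$. The signed plug-in serves every reader with a bounded utility at the parametric rate. When can a probability measure do the same, and what is lost when it cannot?

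Every expected utility is easy to estimate on its own, so the usual testing arguments cannot answer this question. The lower bounds must use the positivity of $\hat F$.

### 1.1. Summary of results

Call an estimator *proper* if its values are probability measures. We assume a bounded never-taker density and, except in (4), a complier density bounded away from zero.

1. For $\beta$-Hölder complier densities and utilities of order $\alpha$, we obtain the minimax rate of proper estimators, with no logarithmic gap (Theorem 3.1). The result covers all $\alpha,\beta\ge0$, all dimensions, and all complier proportions $\phi\le1/2$ with $n\phi^2\to\infty$.

2. For $\alpha>0$, a proper estimator uniformly equivalent to the plug-in exists exactly when $\alpha+\beta>d/2$, or when $\alpha+\beta=d/2$, $\beta>0$ and $\phi\to0$ (Theorem 3.2). On the critical line with $\beta>0$, properness is therefore free only for weak instruments. For monotone utilities and merely bounded densities, it is free only when $d=1$.

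3. For a scalar outcome and $\phi\log N\to0$, we compute the exact minimax constant over a Sobolev class of order $0<\beta<1/2$ with a Hölder side condition (Theorem 4.1).

4. If the complier density may vanish and the Hölder radius is large enough, no amount of smoothness gives equivalence when $\alpha\le d/2$ (Theorem 3.3).

### 1.2. Organization

Section 2 gives the model and reviews earlier work. Section 3 states the rates and describes the main estimator. Section 4 states the exact constant, and Section 5 concludes. All proofs are in the appendices.

## 2. Framework and review

### 2.1. Notation and assumptions

We observe i.i.d. triples $(Y_a,Z_a,D_a)$, $1\le a\le n$. The outcome $Y$ lies in $\Omega=[0,1]^d$, and the instrument $Z$ and treatment $D$ are binary. We impose the conditions of Angrist, Imbens and Rubin (1996): stable unit treatment values, independence of the instrument, exclusion, no defiers, and a positive proportion $\phi$ of compliers. The probabilities $p_z=\mathbb P(Z=z)\in(0,1)$ are fixed.

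The target is the law $F$, with density $f$, of the untreated outcome of a complier. The treated outcome is symmetric. Let $q$ be the outcome density of the never-takers multiplied by their proportion. Then

$$\mathbb P(Y\in dy,D=0\mid Z=0)=(q+\phi f)\,dy,\qquad \mathbb P(Y\in dy,D=0\mid Z=1)=q\,dy.\tag{2.1}$$

Fix $M\ge1$. For a class $\mathcal F$ of densities, $\mathcal P(\mathcal F)$ is the set of IV laws with complier proportion $\phi$, $q\le M$ and $f\in\mathcal F$. Limits are taken along arbitrary sequences $(n,\phi)$ with $\phi\le1/2$ and $N=n\phi^2\to\infty$. Constants $c,C$ may depend on the fixed parameters, but not on $n$, $\phi$, the law or the utility.

We write $Gu=\int u\,dG$. The Hölder spaces $C^\beta$ are normed so that $\|1\|_{C^\beta}=1$, and $C^0$ denotes the bounded Borel functions with the supremum norm. For $\beta\ge0$ and $0\le\tau<1<L$, let $\mathcal H$ be the class of densities with $f\ge\tau$ and $\|f\|_{C^\beta}\le L$.

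**Definition 2.1.** A class $\mathcal U$ of Borel functions $u:\Omega\to[-1,1]$ has *order* $\alpha\ge0$ if the following hold.

(a) For every $j\ge0$, each $u\in\mathcal U$ is within $C2^{-j\alpha}$ in $L_1$ of a function that is a polynomial of degree at most $\alpha$ on each dyadic cube of side $2^{-j}$.

(b) There are $u_0$ and $\ell>0$ such that $u_0+w\in\mathcal U$ whenever $\|w\|_{C^\alpha}\le\ell$.

**Example 1.** The unit ball of $C^\alpha$ has order $\alpha$.

The coordinatewise nondecreasing utilities with values in $[0,1]$ have order 1. For (a), summing along diagonals shows that the oscillations on the dyadic cubes total at most $d2^{j(d-1)}$. For (b), take $u_0=\frac14+\frac1{2d}\sum_ly_l$.

The subclass of concave, 1-Lipschitz utilities has order 2. Their Hessians are measures of bounded total variation, so the $L_1$ Poincaré inequality gives (a). For (b), take $u_0=\frac14+\frac1{4d}\sum_l(3y_l-y_l^2)$.

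We study the risk

$$R_n(\mathcal F,\mathcal U)=\inf_{\hat F\text{ proper}}\ \sup_{P\in\mathcal P(\mathcal F)}\ \sup_{u\in\mathcal U}\ \{\mathbb E_P(\hat Fu-Fu)^2\}^{1/2}.\tag{2.2}$$

The estimator may be randomized, may put mass anywhere in $\Omega$, and may depend on $\phi$ and on the two classes.

### 2.2. Review of the plug-in estimator

Let $n_z$ be the number of subjects with $Z_a=z$, and put

$$\mu_n=\sum_{a=1}^nW_a\delta_{Y_a},\qquad W_a=\frac{1-D_a}{\phi}\Big(\frac{1-Z_a}{n_0}-\frac{Z_a}{n_1}\Big),\qquad \breve F=\frac{\mu_n}{\mu_n(\Omega)}.$$

If a denominator vanishes, let $\breve F$ be uniform. This is the estimator of Abadie (2002), and it does not depend on $\phi$. By (2.1), given the instruments, $\mu_nu$ has mean $Fu$ and variance $O_P(1/N)$. Hence

$$\breve Fu-Fu=O_P(N^{-1/2})\quad\text{uniformly in }P\text{ and }\|u\|_\infty\le1.\tag{2.3}$$

### 2.3. Review of related work

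Rearrangement and isotonic projection are studied by Chernozhukov, Fernández-Val and Galichon (2009) and by Westling, van der Laan and Carone (2020). Abadie, Angrist and Imbens (2002) replace negative IV weights by estimated conditional expectations, under smoothness assumptions. Like LBQS, these papers give sufficient conditions for a correction to be harmless.

Placing the supremum over $u$ outside the expectation follows the plug-in property of Bickel and Ritov (2003). With the supremum inside, the minimax rate for Hölder balls and direct observations is $n^{-(\alpha+\beta)/(2\beta+d)}$ when $\alpha<d/2$ (Liang, 2021). For $\beta>0$ our rate is polynomially faster.

The closest lower bounds that we know come from other models. Jacob and Thiery (2015) prove nonexistence results for exactly unbiased nonnegative estimators. Abowd et al. (2021) show that nonnegativity can inflate the per-query error of differentially private data by a logarithmic factor. Huang, Lin, Wang and Pang (2026) show, for $\alpha\ge d/2$, that no nonnegative measure follows a Gaussian-perturbed distribution more closely than $n^{-\alpha/d}$ over a smoothness ball. They also use nonnegative bumps, but choose the test function after seeing the noise, which (2.2) does not allow.

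## 3. The minimax rate of proper estimators

### 3.1. Theoretical results

Let $\mathcal U$ have order $\alpha$, and define

$$K=\begin{cases}N,&\beta=0,\\ N\min(1/\phi,\ \log N),&\beta>0.\end{cases}$$

**Theorem 3.1.** *If $\tau>0$, then for all $\alpha,\beta\ge0$ and $d\ge1$,*
$$R_n(\mathcal H,\mathcal U)\asymp N^{-1/2}+K^{-(\alpha+\beta)/d}.$$

Call $\hat F$ *equivalent to the plug-in* if, for every $\varepsilon>0$,
$$\sup_{P\in\mathcal P(\mathcal H)}\sup_{u\in\mathcal U}P\big(\sqrt N\,|\hat Fu-\breve Fu|>\varepsilon\big)\to0.$$

**Theorem 3.2.** *Let $\tau>0$ and $\alpha>0$. A proper estimator equivalent to the plug-in exists if and only if either $\alpha+\beta>d/2$, or $\alpha+\beta=d/2$, $\beta>0$ and $\phi\to0$.*

The distribution function of a scalar outcome corresponds to $\alpha=d=1$, which is on the favorable side. For monotone utilities and $\beta=0$, equivalence fails at $d=2$, and the rate drops to $N^{-1/d}$ for $d\ge3$. For the concave utilities of Example 1, the critical dimension is 4.

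The regularity assumption of LBQS bounds the four observed outcome densities away from zero, but not the complier density. The next result shows that this distinction matters.

**Theorem 3.3.** *Let $\tau=0$, and let $L$ be sufficiently large in terms of $\beta$ and $d$. Then*
$$R_n(\mathcal H,\mathcal U)\ge cN^{-(\alpha+\beta)/(2\beta+d)}.$$
*If $\alpha\le d/2$, no proper estimator is equivalent to the plug-in, whatever the value of $\beta$.*

The loss of rate also occurs at fixed laws and fixed utilities.

**Proposition 3.4.** *Fix $\phi$, $\beta<d/2$ and $s>(\alpha+\beta)/d$. For every sequence of proper estimators $\hat F_n$ there are $P\in\mathcal P(\mathcal H)$ and $u\in\mathcal U$, not depending on $n$, such that $n^s(\hat F_nu-Fu)$ does not tend to zero in probability.*

In all our lower-bound constructions, the four observed outcome densities are bounded above and away from zero on $\Omega$. For $d=1$ the bounds apply in particular to the MBL estimator.

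### 3.2. The estimator

Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\max(\alpha,\beta)$ on each dyadic cube of side $2^{-j}$. Its kernel $\Pi_j(y,x)$ also acts on measures.

When $\beta,\tau>0$, the pilot $\Pi_{j_0}\mu_n$ is positive with high probability if it uses somewhat fewer than $N$ cubes. Finer details cannot be added linearly, because their noise would destroy positivity. We add them through a product. For a kernel $H$ and a constant $0<\tau'<\tau$, put

$$\xi_a(y)=W_aH(y,Y_a)/\tau',\qquad \mathcal E_a(y)=\prod_{i\le a}\{1+\xi_i(y)\}.\tag{3.1}$$

This is the classical discrete stochastic exponential. We take $H=\Pi_{j_1}-\Pi_{j_0}$ with $j_1>j_0$, and normalize

$$\hat f=\Pi_{j_0}\mu_n+\tau'(\mathcal E_n-\Pi_{j_0}\mathcal E_n).\tag{3.2}$$

The mean of $\tau'(\mathcal E_n-1)$ is $Hf$ to first order, however rough $q$ is. With $k=2^{j_1d}$, the factors in (3.1) are positive if $k\le cn\phi$, and the moments of $\mathcal E_n$ are small powers of $N$ if $k\le cN\log N$. These two requirements produce $K$. The case $\beta=0$ uses a different construction, given in Appendix A.3.

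## 4. The exact constant for weak instruments

Let $d=1$ and identify $\Omega$ with the circle. Write $|f|_\beta^2=\sum_{j\in\mathbb Z}|j|^{2\beta}|\int f(y)e^{-2\pi ijy}dy|^2$. Fix $0<\beta<1/2$, $0<\tau<1$ and $L>0$. Let $\mathcal S$ be the class of densities on the circle with

$$f\ge\tau,\qquad |f|_\beta\le L,\qquad \|f\|_{C^{\beta/2}}\le\log N.$$

Let $\mathcal U_2$ be the class of bounded Borel functions with $\|u\|_2\le1$, and put $\sigma^2=M/(p_0p_1)$. The signed measure $\mu_n$ still has error of order $N^{-1/2}$ on these classes.

**Theorem 4.1.** *If $N\to\infty$ and $\phi\log N\to0$, then*

$$R_n(\mathcal S,\mathcal U_2)=(1+o(1))\,L\left\{\frac{2\beta^2}{(1+\beta)(1-4\beta^2)}\cdot\frac{\sigma^2}{\tau^2N\log N}\right\}^{\beta}.$$

The proof shows that proper estimators perform like linear filters $(T_j)$ subject to the budget
$$\sum_jT_j^2\le 2(1-2\beta)\tau^2N\log N/\sigma^2.$$
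The best such filter has the shape found by Pinsker (1980). We realize it by stopping the product (3.1). The lower bound combines integration by parts, as in the van Trees inequality, with a truncation of the score, as in the level-one inequality of Talagrand (1996).

**Remark 4.1.** Rate-optimal proper estimators are necessarily irregular. If $\hat F$ has a density with $\sup_P\mathbb E\|\hat f\|_2^2\le N^{o(1)}$, then the ratio of its risk to $R_n(\mathcal S,\mathcal U_2)$ tends to infinity. This is shown at the end of Appendix C.

## 5. Summary

For complier densities bounded away from zero, the conclusion that properness is asymptotically free extends to utilities of positive order when $\alpha+\beta>d/2$, and fails when $\alpha+\beta<d/2$. We have found the exact order of the loss and, in one weak-instrument setting, its constant.

Our estimators are tuned to $\phi$ and to the class parameters, and we have not studied adaptation. Theorem 3.3 is a lower bound only. We have also not determined whether the MBL estimator attains the rate of Theorem 3.1.

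## APPENDIX A: UPPER BOUNDS IN SECTION 3

### A.1. Preliminaries

We write $\|\cdot\|_m$ for Lebesgue norms and $[X]_m=(\mathbb E|X|^m)^{1/m}$. Whenever a construction fails, the estimator returns the uniform distribution.

In all upper bounds we condition on the instruments and assume $|n_1/n-p_1|\le n^{-1/4}$. The complementary event has probability at most $2e^{-2\sqrt n}$. Using only the instruments, reorder the subjects so that the first $a$ include $an_1/n+O(1)$ with $Z=1$, for every $a$. The observations remain independent.

The kernel of $\Pi_j$ is bounded by $C2^{jd}$ and vanishes unless its arguments share a cube. Hence the $\Pi_j$ are uniformly bounded on every $L_m$. For $u\in\mathcal U$ and $f\in\mathcal H$, it follows that

$$\|u-\Pi_ju\|_1+\|u-\Pi_ju\|_2^2\le C2^{-j\alpha},\qquad \|f-\Pi_jf\|_\infty\le C2^{-j\beta}.\tag{A.1}$$

Consider (3.1), and put $b=Hf/\tau'$. In each application, $|H|$ has bounded integrals in each variable, $q+\phi f\le C$, $|\xi_a|\le1/2$ and $\|b\|_\infty\le1$.

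Let $e_a=\mathbb E\xi_a$. Then $|e_a|\le C/(n\phi)$, so $\sum_a e_a^2\le C/N$. By (2.1) and the ordering, $\sum_{i\le a}e_i=(a/n)b+O(1/N)$. Therefore

$$\bar{\mathcal E}_a:=\mathbb E\mathcal E_a=\exp\{(a/n)b+O(1/N)\}.\tag{A.2}$$

The ratio $M_a=\mathcal E_a/\bar{\mathcal E}_a$ is a positive martingale with factors $1+\tilde\xi_a$, where $\tilde\xi_a=(\xi_a-e_a)/(1+e_a)\in[-1,2]$.

**Lemma A.1.** *Let $\zeta(y)\le n$ be jointly measurable stopping times, let $m\ge2$, and put $A_m=\sup_{a,y}[M_{a\wedge\zeta(y)}(y)]_m$. For bounded $w$,*
$$\Big[\int w\,(M_\zeta-1)\Big]_m\le C_mA_m\Big\{\frac{\|w\|_2}{\sqrt N}+\frac{n^{1/m}\|w\|_m}{n\phi}\Big\}.$$
*The same bound without $A_m$ holds for $[\mu_nw-Fw]_m$.*

*Proof.* The integral is the sum of the martingale differences $\Delta_a=\int wM_{a-1}\mathbf 1\{\zeta\ge a\}\tilde\xi_a$. Let $V_a=\int|w\tilde\xi_a|$, which depends only on subject $a$. Schur's test for $|H|$ and the bound on $q+\phi f$ give $[V_a]_r\le C\|w\|_r/(n\phi)$ for $r\ge1$.

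With subject $a$ held fixed, the $L_m$ norm of $\Delta_a$ over the earlier subjects is at most $A_mV_a$, by Minkowski's inequality. A second application of that inequality gives
$$[\Delta_a]_m\le A_m[V_a]_m,\qquad [\mathbb E_{a-1}\Delta_a^2]_{m/2}\le A_m^2[V_a]_2^2.$$
Now use Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12):
$$\mathbb E\Big|\sum\Delta_a\Big|^m\le C_m\Big\{\mathbb E\Big(\sum\mathbb E_{a-1}\Delta_a^2\Big)^{m/2}+\sum\mathbb E|\Delta_a|^m\Big\}.$$
The last assertion is the same inequality for independent summands. □

On a dyadic cube $Q$ of level $j$, the supremum of a projection $\Pi_j$ is controlled by a bounded number of integrals against functions supported on $Q$ and bounded by $C2^{jd}$. If $2^{jd}\le N$, Lemma A.1 with $\zeta=n$ therefore gives

$$\Big[\sup_Q|\Pi_j\mu_n-\Pi_jf|\Big]_m\le C_m\sqrt{\frac{2^{jd}}N},\qquad \Big[\sup_Q|\Pi_j(\mathcal E_n-\bar{\mathcal E}_n)|\Big]_m\le C_mA_m\sqrt{\frac{2^{jd}}N}.\tag{A.3}$$

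The next two subsections prove the following lemma.

**Lemma A.2.** *Let $\tau>0$. There are a statistic $\hat f$ and an observable event $G$, with $\mathbb P(G^c)\le C/N$, on which $\hat f\ge0$ and $\int\hat f=\mu_n(\Omega)$. Moreover,*
$$\Big[\Big(\int u\hat f-\mu_nu\Big)\mathbf 1_G\Big]_2\le CK^{-(\alpha+\beta)/d}+\epsilon_NN^{-1/2}$$
*uniformly in $P$ and $u$, where $\epsilon_N$ is bounded, and $\epsilon_N\to0$ if $\alpha>0$.*

### A.2. Proof of Lemma A.2 for $\beta>0$

Use (3.2) with $\tau'=\tau/2$ and $G=\{\hat f\ge0\}$. Write $k_i=2^{j_id}$ and $\gamma=\beta/(2\alpha+4\beta)$. Choose $k_0\asymp N^{1-\gamma}$, and choose $k_1$ maximal subject to $k_1\le c_1K$, for a small constant $c_1$. In the special case $\alpha=0$, $\beta\ge d/2$, require $k_1\le c_1N$ instead.

Then $|\xi_a|\le Ck_1/(n\phi)\le1/2$ and $\|b\|_\infty\le Ck_0^{-\beta/d}$. Since $(1+x)^m\le1+mx+C_mx^2$ on $[-1,2]$ and $\sum_a\mathbb E\tilde\xi_a^2\le Ck_1/N$, we have
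$$A_m^m\le\exp(C_mk_1/N)\le N^{C_mc_1}.$$

*Positivity.* By (A.1) and (A.2), $\Pi_{j_0}f\ge\tau-o(1)$ and $\Pi_{j_0}\bar{\mathcal E}_n=1+o(1)$ uniformly. Take $m=8/\gamma$ and $c_1\le1/C_m$. Since $\mathcal E_n>0$, (A.3) and a union bound give
$$\mathbb P(G^c)\le Ck_0N(k_0/N)^{m/2}\le CN^{-2}.$$
The identity $\int\hat f=\mu_n(\Omega)$ holds because $\Pi_{j_0}$ preserves integrals.

*Error.* With $w=u-\Pi_{j_0}u$, we have
$$\int u\hat f-\mu_nu=\tau'\int w\mathcal E_n-\mu_nw.$$
By (A.2), $\tau'\bar{\mathcal E}_n=\tau'+Hf+O(k_0^{-2\beta/d}+1/N)$. Also, $w$ is orthogonal to the range of $\Pi_{j_0}$. The mean of the last display is therefore
$$-\int(u-\Pi_{j_1}u)(f-\Pi_{j_1}f)+O\big(k_0^{-(\alpha+2\beta)/d}+1/N\big)=O\big(k_1^{-(\alpha+\beta)/d}+1/N\big).$$
Here we used (A.1) and $(1-\gamma)(\alpha+2\beta)>\alpha+\beta$. By Lemma A.1, the standard deviation is at most $Ce^{Ck_1/N}k_0^{-\alpha/(2d)}N^{-1/2}$.

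For small $c_1$, this is $o(N^{-1/2})$ when $\alpha>0$, and $o(K^{-\beta/d})$ when $\alpha=0$ and $\beta<d/2$. In the special case, both the mean and the standard deviation are $O(N^{-1/2})$. □

### A.3. Proof of Lemma A.2 for $\beta=0$

Let $J$ be maximal with $2^{Jd}\le N$. Call a cube $Q$ of level $j\le J$ *feasible* if some $g_Q:Q\to[0,2L]$ satisfies $\Pi_jg_Q=\Pi_j\mu_n$ on $Q$. In that case take the $g_Q$ of least $L_2$ norm.

If $|\Pi_j\mu_n-\Pi_jf|\le\tau$ on $Q$, the function $f+\Pi_j\mu_n-\Pi_jf$ shows that $Q$ is feasible. By (A.3), $Q$ is thus infeasible with probability at most $C_m(2^{jd}/N)^{m/2}$.

Let $G$ be the event that $\Omega$ is feasible. Starting from $\Omega$, split any cube of level below $J$ whose children are all feasible. Set $\hat f=g_Q$ on each terminal cube $Q$. Then $\hat f\ge0$ and $\int\hat f=\mu_n(\Omega)$. The level $j(y)$ of the terminal cube containing $y$ satisfies
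$$\mathbb P(G,\ j(y)=j)\le C_m2^{-(J-j)dm/2}.$$

Put $w=u-\Pi_Ju$. Moment matching on the terminal cubes gives
$$\int u\hat f-\mu_nu=\int w\hat f-\mu_nw+\sum_{j<J}\int(\Pi_Ju-\Pi_ju)(\hat f-\Pi_J\mu_n)\mathbf 1\{j(y)=j\}\,dy.$$
By (A.1) and Lemma A.1, the first two terms contribute at most $C2^{-J\alpha}+C2^{-J\alpha/2}N^{-1/2}$.

By (A.3), $\sup_y[\Pi_J\mu_n(y)]_4\le C$. The Minkowski and Hölder inequalities then bound the contribution of the sum by
$$C_m\sum_{j<J}2^{-j\alpha}2^{-(J-j)dm/8}.$$
This is $O(2^{-J\alpha})$ once $m>8\alpha/d$. □

### A.4. Completing the upper bounds

On $G\cap\{\mu_n(\Omega)\ge1/2\}$, an event of probability $1-O(1/N)$, let $\hat F$ have density $\hat f/\mu_n(\Omega)$. On this event,
$$|\hat Fu-\breve Fu|\le2\Big|\int u\hat f-\mu_nu\Big|,\qquad|\breve Fu-Fu|\le2|\mu_n(u-Fu)|.$$
Lemmas A.1 and A.2 give the upper bound in Theorem 3.1. The condition in Theorem 3.2 says exactly that $\sqrt N K^{-(\alpha+\beta)/d}\to0$, so its sufficiency also follows. □

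## APPENDIX B: LOWER BOUNDS IN SECTION 3

### B.1. A family of laws

Fix a smooth nonzero $\psi$ supported in $(0,1)^d$, with $0\le\psi\le1$. Put $m_1=\int\psi$ and $m_2=\int\psi^2$. For dyadic $h\le1/2$, let $k=h^{-d}$. Divide $\Omega_0=\{y\in\Omega:y_1\le1/2\}$ into $k/2$ cubes of side $h$. Let $\psi_i$ be the translate of $\psi(\cdot/h)$ supported in the $i$th cube.

Take densities $f_*\le C$ and $1/2\le g_*\le2$. For $\theta_i\in\{-1,0,1\}$ and $0<\delta\le1/2$, put $s_\theta=\sum\theta_i\psi_i$, $\eta=4\phi\delta$, and
$$g_\theta=\frac{g_*e^{-\eta s_\theta}}{\int g_*e^{-\eta s_\theta}},\qquad q_\theta=\frac{g_\theta}4,\qquad f_\theta=f_*+\frac{g_*-g_\theta}{4\phi}.$$
Let all treated outcomes be uniform. With $\bar s_\theta=\int g_*s_\theta$, expanding the exponential and rescaling give

$$f_\theta=f_*+\delta g_*(s_\theta-\bar s_\theta)+O(\delta\eta),\qquad\|f_\theta-f_*\|_{C^\beta}\le C\|g_*\|_{C^\beta}\,\delta h^{-\beta}.\tag{B.1}$$

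The function $q_\theta+\phi f_\theta$ does not depend on $\theta$. Hence $\theta$ affects only the outcomes with $(Z,D)=(1,0)$, which have density $g_\theta$.

Let $X$ be a Poisson process with intensity $6ng_*e^{-\eta s_\theta}$. With probability $1-o(1)$, uniformly in $\theta$, it has at least $n$ points. Given their number, these points are i.i.d. from $g_\theta$. The IV sample can thus be simulated from $X$ up to $o(1)$ in total variation, and we may treat $\hat F$ as a randomized function of $X$. Conditioning on $X$ will include the randomization.

Under a product prior, the $\theta_i$ are independent given $X$. With $S_i=\sum_{x\in X}\psi_i(x)$, the likelihood of $\theta_i=t$ relative to $\theta_i=0$ is

$$L_i(t)=\exp\Big\{-\eta tS_i-6n\int g_*(e^{-\eta t\psi_i}-1)\Big\}.\tag{B.2}$$

Say that $\hat F$ *fails at level $\delta$* if, for all large $N$, there are $\theta$ and $w=\sum c_i\psi_i$ with $|c_i|\le1$ such that

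$$\mathbb P_\theta(|\hat Fw-F_\theta w|\ge c\delta)\ge c.\tag{B.3}$$

### B.2. Two consequences of positivity

**Lemma B.1.** *There are constants $A,\delta_0>0$ with the following property. If $k\ge A\min(n\phi,N\log N)$, $\delta\le\delta_0$, $\delta^2k\to\infty$ and all $f_\theta$ are nonnegative, then every proper estimator fails at level $\delta$. The probability in (B.3) can be taken to be at least $1/5$.*

*Proof.* Let the $\theta_i$ be independent random signs. Both $\int f_*s_\theta$ and $\bar s_\theta$ are $O_P(k^{-1/2})$, and $\int g_*s_\theta^2\ge m_2/4$. For small $\delta_0$, (B.1) gives $F_\theta s_\theta\ge m_2\delta/5$ with probability tending to one.

By (B.2), $\mathbb E(\theta_i\mid X)=\tanh U_i$, where
$$U_i=6n\int g_*\sinh(\eta\psi_i)-\eta S_i.$$
Since $S_i\ge0$, we always have $U_i\le C\delta n\phi/k$. Also $\mathbb E_\theta U_i\le C\delta^2N/k$. For $t>0$, the Poisson Laplace transform gives $\mathbb E_\theta e^{t(\mathbb E_\theta S_i-S_i)}\le e^{Ct^2n/k}$. Hence, with probability at least $1-1/k$,
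$$\max_iU_i\le C\delta\min\Big\{\frac{n\phi}k,\ \frac Nk+\sqrt{\frac{N\log k}k}\Big\}.$$
For large $A$, this is at most $b:=m_2\delta/40$.

Condition on such an $X$. The weights $v_i=\hat F\psi_i$ are nonnegative and sum to at most one. The independent variables $\theta_i$ have means at most $b$. They are therefore stochastically dominated by $\max(\epsilon_i,2B_i-1)\le\epsilon_i+2B_i$, where the $\epsilon_i$ are random signs and the $B_i$ are Bernoulli$(b)$, all independent.

Each of the independent events $\sum v_i\epsilon_i\le0$ and $\sum v_iB_i\le2b$ has probability at least $1/2$. Thus $\hat Fs_\theta\le4b=m_2\delta/10$ with probability at least $1/4-o(1)$. Some value of $\theta$ then satisfies (B.3) with $w=s_\theta$. □

**Lemma B.2.** *Let $g_*\equiv1$, and let $f_*\ge\lambda>0$ with equality on $\Omega_0$. Let $\delta=\delta_1\lambda$, where $\delta_1$ is a sufficiently small constant. There is $c_0>0$, depending on $\delta_1$, such that if $\eta\le c_0$, $N\delta^2\le c_0k$ and $k\to\infty$, every proper estimator fails at level $\delta$.*

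*Proof.* Let the $\theta_i$ be independent and uniform on $\{-1,0,1\}$. Put $\rho=\delta_1m_2/m_1\le1/2$, and define
$$a(0)=1-\tfrac34\rho^2,\qquad a(\pm1)=-\tfrac12(1\mp\rho),\qquad w_\theta=\sum a(\theta_i)\psi_i,\qquad w_*=\sum\psi_i.$$

By (B.1), $F_\theta\psi_i=\lambda m_1k^{-1}\{1+\rho\theta_i+O(|\bar s_\theta|+\eta)\}$. Since $\sum_ta(t)(1+\rho t)=\rho^2/4$, the law of large numbers gives
$$F_\theta w_\theta=\lambda m_1\{\rho^2/24+O(\eta)+o_P(1)\}.$$
For small $c_0$, this exceeds $2\gamma\lambda$ with probability tending to one, where $\gamma=m_1\rho^2/60$. Also $F_\theta w_*\le\lambda$, because $f_\theta\le2\lambda$ on $\Omega_0$.

The statistic $S_i$ cancels from the product $L_i(1)L_i(-1)$, which is at least $e^{-CN\delta^2/k}$. By the arithmetic–geometric mean inequality, for small $c_0$ and every $X$,
$$\sum_ta(t)L_i(t)\le1-\tfrac34\rho^2-\sqrt{1-\rho^2}\,e^{-Cc_0}\le0.$$
Positivity of $\hat F$ now yields $\mathbb E(\hat Fw_\theta\mid X)\le0$.

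If $\hat Fw_*>2\lambda$, the error at $w_*$ exceeds $\lambda$. Otherwise $\hat Fw_\theta\ge-2\lambda$, and Markov's inequality gives
$$\mathbb P(\hat Fw_\theta\le\gamma\lambda\mid X)\ge\gamma/(2+\gamma).$$
With probability bounded away from zero, the error at $w_*$ or at $w_\theta$ is therefore at least $\gamma\lambda$. □

### B.3. Completing the proofs of Theorems 3.1–3.3

Any $w$ in (B.3) has $\|w\|_{C^\alpha}\le Ch^{-\alpha}$. Both $u_0$ and $u_0+ch^\alpha w$ thus belong to $\mathcal U$, and failure at level $\delta$ implies that one of them satisfies

$$\mathbb P_\theta(|\hat Fu-F_\theta u|\ge ch^\alpha\delta)\ge c.\tag{B.4}$$

If $\delta\sqrt N\to\infty$, then (2.3) allows $F_\theta$ to be replaced by $\breve F$ in (B.3), and hence in (B.4). This condition holds in each of the following cases. Membership in the class follows from (B.1).

* **$\tau>0$ and $0<\beta<d/2$.** Use Lemma B.1 with $f_*=g_*=1$, $k\asymp K$ and $\delta=ch^\beta$.
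* **$\beta=0$.** Take $f_*=g_*=1$, a small constant $\delta=\delta_1\le\delta_0$, and $k$ comparable to a large multiple of $N$. If $4\phi\delta_1\le c_0$, use Lemma B.2. Otherwise $n\phi\le CN$, and Lemma B.1 applies.
* **$\tau=0$ and $\beta>0$.** Choose $h$ maximal with $Nh^{2\beta+d}\le c_0$. Use Lemma B.2 with $\lambda=h^\beta$ and $f_*=\lambda+(1-\lambda)f_1$, where $f_1$ is a fixed smooth density vanishing on $\Omega_0$. Here $\eta\to0$.

These cases prove Theorem 3.3. They also give the term $K^{-(\alpha+\beta)/d}$ in Theorem 3.1 for $\beta<d/2$. If the condition of Theorem 3.2 fails, then $\beta<d/2$ and $\sqrt NK^{-(\alpha+\beta)/d}\not\to0$, which proves necessity.

For $\beta\ge d/2$ we have $K^{-(\alpha+\beta)/d}\le N^{-1/2}$, so only the bound $cN^{-1/2}$ remains. Take $f_*=g_*=1$, $h=1/2$, $\theta=\pm(1,\dots,1)$ and $\delta=cN^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $Cn\eta^2\le Cc^2$. By (B.1), the two values of $F_\theta(\sum\psi_i)$ differ by at least a constant times $\delta$. Le Cam's two-point bound gives (B.3), and hence (B.4). □

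### B.4. Proof of Proposition 3.4

Let $\epsilon_0=\min(1/4,1-\tau,L-1)$. Consider the complete metric space of pairs $(f,u)$, where $f$ is a density, $\|f-1\|_{C^\beta}\le\epsilon_0$ and $\|u-u_0\|_{C^\alpha}\le\ell$. Associate with $f$ the law having $q=1/4+\phi(1-f)$ and uniform treated outcomes. The functions
$$G_n(f,u)=\mathbb E_f\min\{1,n^s|\hat F_nu-Fu|\}$$
are continuous, so the sets $E_m=\bigcap_{n\ge m}\{G_n\le1/20\}$ are closed.

Suppose $E_m$ contains a neighborhood of $(f_*,u_*)$. We may assume that both norm constraints are strict there. Apply Lemma B.1 with $g_*=1+4\phi(1-f_*)$, $k\asymp n$ and $\delta=h^\beta/\log n$. For large $n$, the pairs $(f_\theta,u_*)$ and $(f_\theta,u_*+h^\alpha w/\log n)$ both lie in the neighborhood.

At one of these pairs, the error exceeds $ch^{\alpha+\beta}/\log^2n\gg n^{-s}$ with probability at least $1/10$. This contradicts the definition of $E_m$. Each $E_m$ is therefore nowhere dense, and Baire's theorem supplies a pair outside their union. □

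## APPENDIX C: PROOF OF THEOREM 4.1

Define
$$\nu=\frac{(1+\beta)(1-4\beta^2)}{2\beta^2}\cdot\frac{\tau^2N\log N}{\sigma^2},\qquad T_j=\{1-(|j|/\nu)^\beta\}_+,\qquad T(y)=\sum_jT_je^{2\pi ijy}.$$
We must show that $R_n\sim L\nu^{-\beta}$. The sequence $(T_j)_{j\ge0}$ is convex and eventually zero, so $T$ is a mixture of Fejér kernels and hence a probability density. A Riemann sum gives

$$\Lambda:=\sum_jT_j^2\sim\frac{4\beta^2\nu}{(1+\beta)(1+2\beta)}=2(1-2\beta)\frac{\tau^2N\log N}{\sigma^2}.\tag{C.1}$$

Fix a small $\varepsilon>0$.

### C.1. The upper bound

Let $T'$ be the kernel $T$ with $\nu$ replaced by $\nu'=(1-\varepsilon)^4\nu$. Then $\|T'*f-f\|_2\le L\nu'^{-\beta}$. Let $\Pi$ be the dyadic histogram projection with $k_0\asymp N^{1-\gamma}$ cells, where $0<\gamma\le1/2$ is chosen below.

In (3.1), take $H(y,x)=T'(y-x)-\Pi(y,x)$ and $\tau'=(1-\varepsilon)\tau$. Put
$$B=N^{(1-\varepsilon)(1-2\beta)},\qquad\zeta(y)=n\wedge\min\{a:\mathcal E_a(y)>B\},\qquad\hat f=\Pi\mu_n+\tau'(\mathcal E_\zeta-1).$$
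We have $|\xi_a|\le C\phi\log N\to0$, $q+\phi f\le M+o(1)$ and $\Pi f\ge\tau$. By (A.3) with large $m$, $\hat f\ge0$ with probability $1-O(1/N)$.

*The drift.* The Sobolev bound gives $\|f(\cdot+t)-f\|_2\le C|t|^\beta$, so $b=Hf/\tau'$ satisfies $\|b\|_2\le Ck_0^{-\beta}$. Also,
$$\int_{-1/2}^{1/2}x^2T'(x)\,dx\le C(1-T'_1)\le C\nu^{-\beta}.$$
Jensen's inequality and the Hölder condition then give $\|b\|_\infty\le N^{-\beta^2/5}$ for large $N$.

*The effect of stopping.* By (C.1),
$$\sum_a\mathbb E\tilde\xi_a^2\le(1+o(1))\frac{\sigma^2\|H(y,\cdot)\|_2^2}{\tau'^2N}\le(2+o(1))(1-\varepsilon)\log B.$$
The $\tilde\xi_a$ are centered and uniformly small. A second-order expansion therefore gives $\mathbb EM_n^{1+\varepsilon}\le B^{\varepsilon(1-\varepsilon^2)+o(1)}$. On $\{\zeta<n\}$ we have $M_\zeta\ge B/2$. Since $M_a^{1+\varepsilon}$ is a submartingale,

$$\mathbb E\big(M_\zeta\mathbf 1\{\zeta<n\}\big)\le(B/2)^{-\varepsilon}\,\mathbb EM_n^{1+\varepsilon}\le N^{-2c_2},\tag{C.2}$$

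where $c_2>0$ does not depend on $\gamma$. Moreover, $M_{a\wedge\zeta}\le CB$ and has mean one, so $A_2^2\le CB$.

*The error.* Write
$$\mathcal E_\zeta-1=(\bar{\mathcal E}_n-1)+\bar{\mathcal E}_n(M_\zeta-1)+(\bar{\mathcal E}_\zeta-\bar{\mathcal E}_n)M_\zeta,$$
and integrate against $u\in\mathcal U_2$. By (A.2), the first term gives $\int ub+O(\|b\|_\infty\|b\|_2+1/N)$. By Lemma A.1, the second has root mean square $O(\sqrt{B/N})$.

For the third, put $\bar b=|b|+1/N$. By (A.2), its integral is at most $CV$ in absolute value, where
$$V=\int|u|\bar bM_\zeta\mathbf 1\{\zeta<n\}\le V':=\int|u|\bar bM_\zeta.$$
Here $\mathbb EV'\le\|\bar b\|_2$, and $\mathbb EV\le N^{-2c_2}\mathbb EV'$ by (C.2). Since $V\le\min(V,\mathbb EV')+|V'-\mathbb EV'|$, Lemma A.1 gives
$$[V]_2\le N^{-c_2}\|\bar b\|_2+C\sqrt{B/N}.$$

The pilot has standard deviation $O(N^{-1/2})$. Altogether,
$$\Big[\int u\hat f-\int u\,(T'*f)\Big]_2\le C\sqrt{B/N}+C\big(N^{-\beta^2/5}+N^{-c_2}\big)N^{-\beta(1-\gamma)},$$
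which is $o(\nu^{-\beta})$ for small $\gamma$.

Taking $u=1$ shows that $[\int\hat f-1]_2=o(\nu^{-\beta})$. Normalize $\hat f$ on the event where $\hat f\ge0$ and $|\int\hat f-1|\le\varepsilon$. The complement has probability $o(\nu^{-2\beta})$, and the uniform distribution has bounded error there. Since $|Fu|\le1+L$, the resulting proper estimator has risk at most
$$(1-\varepsilon)^{-1}L\nu'^{-\beta}+o(\nu^{-\beta}).$$
Letting $\varepsilon\downarrow0$ proves the upper bound. □

### C.2. The lower bound

In this subsection, the constant in any expression $C\varepsilon$ does not depend on $\varepsilon$. Let $\hat F$ be proper with worst-case root mean squared error $r$. We may assume that $r\le L\nu^{-\beta}$.

*Smoothing.* Let $\kappa$ be the Fejér kernel of order $\lceil\nu\log N\rceil$, and put $\tilde f=\kappa*\hat F\ge0$. Apply the risk bound to the functions $\kappa*u$, and then to each trigonometric basis function. For every law in the class, this gives

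$$\|\mathbb E\tilde f-\kappa*f\|_2\le r,\qquad\mathbb E\|\tilde f\|_2^2\le C+Cr^2\nu\log N\le N^{1-2\beta+o(1)}.\tag{C.3}$$

*The prior.* Choose a short interval $I$ and a smooth density $f_*\ge\tau+\varepsilon$, with equality on $I$ and $|f_*|_\beta\le\varepsilon L$. This is possible because a dip of width $|I|$ has seminorm $O(|I|^{1/2-\beta})$.

Let $q_*=M-\varepsilon$ on $I$ and $q_*=1/4$ elsewhere, with $I$ short enough that $\int q_*<1/2$. Take a smooth $\omega$ supported in $I$, with $\int\omega^2=1$ and $0\le\omega\le(1+\varepsilon)|I|^{-1/2}$.

Let $e_j$ be the real trigonometric basis, with $e_j$ of frequency $|j|$, and write $g^\circ=g-\int g$. Put $L'=(1-2\varepsilon)L$ and $\Sigma=\sum_jT_j(1-T_j)\asymp\nu$. For $0<|j|<\nu$, define
$$u_j=\{T_j(1-T_j)/\Sigma\}^{1/2},\qquad s_j=L'|j|^{-\beta}u_j.$$
Then $u_js_j=\rho T_j$, where $\rho=L'\nu^{-\beta}/\Sigma$. For independent standard normal $\theta_j$, set
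$$u_\theta=\omega\sum u_j\theta_je_j,\qquad s_\theta=\Big(\omega\sum s_j\theta_je_j\Big)^\circ,\qquad f_\theta=f_*+s_\theta,\qquad q_\theta=q_*-p_0\phi s_\theta.$$
We have $\mathbb E\|u_\theta\|_2^2=1$. With uniform treated outcomes, the law belongs to $\mathcal P(\mathcal S)$ for $\theta$ in
$$\Theta=\{\theta:\ |s_\theta|_\beta<(1-\varepsilon)L,\ \|s_\theta\|_{C^{\beta/2}}<\varepsilon\}.$$

We check that the prior concentrates on $\Theta$. Since $|j+l|^{2\beta}\le|j|^{2\beta}+|l|^{2\beta}$ and $\sum s_j^2=O(\nu^{-2\beta})$,
$$\mathbb E|s_\theta|_\beta^2\le\sum s_j^2(|j|^{2\beta}+|\omega|_\beta^2)=L'^2+o(1).$$
The map $\theta\mapsto|s_\theta|_\beta$ has Lipschitz constant $O(\max_ju_j)=O(\nu^{-1/2})$. By Bernstein's inequality for trigonometric polynomials, $\|s_\theta\|_{C^{\beta/2}}$ has mean $O(\nu^{-\beta/2}\sqrt{\log\nu})$ and Lipschitz constant $O(\nu^{-\beta/2})$.

Let $\chi(\theta)=\min\{1,\operatorname{dist}(\theta,\Theta^c)\}$. By Gaussian concentration, $\chi=1$ and $\nabla\chi=0$ outside an event whose probability is smaller than every power of $N^{-1}$. Since $\tilde f\le C\nu\log N$, that event contributes $o(\nu^{-\beta})$ to all expectations below.

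*The target.* The Fourier coefficients of $\kappa$ tend to one uniformly on $|j|\le2\nu$, and $\omega$ is smooth. Hence

$$\mathbb E\Big\{\chi\int u_\theta(\kappa*f_\theta)\Big\}=\rho\sum_{j\ne0}T_j\int\omega e_j\,\{\kappa*(\omega e_j)^\circ\}+o(\nu^{-\beta})=\rho\sum_jT_j+o(\nu^{-\beta}).\tag{C.4}$$

*The estimator.* Put $t_y=(\omega\{T(\cdot-y)-1\})^\circ$. Let $S_y$ be the score of the sample at $\theta$ in the direction $(f,q)\mapsto(f+zt_y,\ q-zp_0\phi t_y)$. Gaussian integration by parts and $u_js_j=\rho T_j$ give

$$\mathbb E\Big\{\chi\int u_\theta\,\mathbb E_\theta\tilde f\Big\}=\rho\,\mathbb E\Big\{\chi\int\omega(y)\,\mathbb E_\theta\big(\tilde f(y)S_y\big)\,dy\Big\}+o(\nu^{-\beta}).\tag{C.5}$$

For $\theta\in\Theta$, the score $S_y$ is a sum of independent centered variables bounded by $O(\phi\nu)$. We have $\|t_y\|_2\le\|\omega\|_\infty\Lambda^{1/2}$ and $t_y=O(1)$ off $I$. By (2.1),
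$$\operatorname{Var}_\theta S_y=N\int t_y^2\Big(\frac{p_0p_1^2}{q_\theta+\phi f_\theta}+\frac{p_1p_0^2}{q_\theta}\Big)\le v:=(1+C\varepsilon)\frac{N\Lambda}{\sigma^2|I|}.$$

Put $x=\{2(1-2\beta+\varepsilon)v\log N\}^{1/2}$. By (C.1), $x\le(1+C\varepsilon)\Lambda/(\tau|I|^{1/2})$. Since $\phi\nu x/v=O(\phi\log N)\to0$, Bernstein's tail inequality gives
$$\mathbb E_\theta\big(S_y^2\mathbf 1\{S_y>x\}\big)\le x^2N^{-(1-2\beta+\varepsilon)+o(1)}.$$

We now use positivity, in the form $\tilde fS_y\le x\tilde f+\tilde fS_y\mathbf 1\{S_y>x\}$. The first bound in (C.3) gives $\int\omega\,\mathbb E_\theta\tilde f\le(\tau+3\varepsilon)|I|^{1/2}$ for large $N$. The second bound in (C.3) and the Cauchy–Schwarz inequality then give

$$\int\omega\,\mathbb E_\theta(\tilde fS_y)\,dy\le x(\tau+3\varepsilon)|I|^{1/2}+xN^{-\varepsilon/2+o(1)}\le(1+C\varepsilon)\Lambda.\tag{C.6}$$

*Conclusion.* By (C.3), the left sides of (C.4) and (C.5) differ by at most $r\,\mathbb E\|u_\theta\|_2\le r$. Since $\sum_jT_j-\Lambda=\Sigma$, (C.6) yields
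$$r\ge\rho(\Sigma-C\varepsilon\Lambda)-o(\nu^{-\beta})\ge(1-C\varepsilon)L\nu^{-\beta}.$$
Letting $\varepsilon\downarrow0$ proves Theorem 4.1. □

For the estimators in Remark 4.1, the second bound in (C.3) holds with any $\gamma>0$ in place of $1-2\beta$. Repeat the argument with this exponent and with $\nu$ replaced by $\gamma\nu/(1-2\beta)$. It gives
$$r\ge(1-o(1))\{(1-2\beta)/\gamma\}^\beta L\nu^{-\beta}.$$
Since $\gamma$ is arbitrary, the remark follows.
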